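# Exact minimax risk of nonparametric regression with outliers and the efficiency of addition sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of the addition-sequence estimators of Wang, Shen and Tong (2021) depends on the symmetric error density $f$ only through $g(0)=2\int f^2$. We determine how far this guarantee can be improved in the presence of outliers. We consider an interior point of an equidistant design, Taylor classes of even order, and a contamination probability of the same order as the estimation error. The criterion is the asymptotic probability of overshooting or undershooting by a given amount, in the worst case over bounded, almost everywhere continuous symmetric densities with $g(0)\ge g_0$. We obtain the exact minimax risk among all estimators. For second-order smoothness, the least favorable density is explicit and moves from the logistic to the uniform as contamination grows. The optimally tuned random addition estimator then has minimax efficiency above $9\sqrt3/(7\sqrt7)=0.8416\ldots$, and Epanechnikov weights raise this to $\frac{15}{14}\sqrt{5/7}=0.9055\ldots$. Both bounds are sharp. In contrast, the bias-reduced addition estimators can have efficiency zero.

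*Keywords:* Addition sequence; Contamination; Least favorable density; Minimax efficiency; Platykurtic errors

## 1. Introduction

The limits of local polynomial least squares are well understood. Sacks and Ylvisaker (1978) found the best linear estimator over Taylor classes, and Fan (1993) bounded the possible gain from nonlinear methods. For Gaussian errors, Donoho (1994) and Armstrong and Kolesár (2018) developed sharp theories of confidence limits. These results make no allowance for outliers.

Local medians resist outliers, but they are inefficient when the error density is low at its center. Wang, Shen and Tong (2021), hereafter WST, overcame this by applying least absolute deviation (LAD) regression to averages of pairs of responses. Their random addition estimator is a local version of the estimator of Hodges and Lehmann (1963); see also Feng et al. (2012). Its asymptotic variance involves only $g(0)=2\int f^2$, whatever the tails or the number of modes. WST gave no lower bound, and they left the quantitative effect of outliers as an open question.

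Two kinds of optimality results are available under contamination. The first gives exact constants in parametric problems, using clipped likelihood or rank scores (Huber, 1968; Rieder, 1980, 1981, 1994). The second gives rates up to constants. It covers nonparametric problems (Chen et al., 2016; Du et al., 2018; Gao, 2020) and medians of means under symmetric laws (de Juan and Mazuelas, 2025). To our knowledge, no exact constant is known when smoothing bias, outliers and an unknown error shape are present together.

In this paper, we obtain that constant for the class of densities on which WST guarantee a given accuracy. The main step is a closed-form solution of a game between the error density and a score depending on both the design point and the rank of the residual. It yields a lower bound for all estimators, estimators attaining the bound, and sharp efficiency bounds for addition sequences.

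## 2. Minimax risk and estimation methodology

Consider the model
$$Y_l=m(x_l)+\epsilon_l,\qquad x_l=l/n,\quad 0\le l\le n,\tag{1}$$
with i.i.d. errors of density $f$. Each response is independently replaced, with probability $p$, by a draw from an arbitrary law $H_l$. We estimate $m(x_i)$, where $x_i$ stays in a compact subset of $(0,1)$.

Fix $L,g_0,d>0$ and an even integer $\beta\ge2$. Let $\mathcal M_\beta$ consist of the functions $m$ that differ from some polynomial of degree less than $\beta$ by at most $L|x-x_i|^\beta$ at every $x$. Let $\mathcal F$ consist of the bounded, almost everywhere continuous, symmetric densities with
$$g_f:=2\int f^2\ge g_0 .$$
Here $g_f$ is the quantity $g(0)$ of WST. For a fixed $r\ge0$, set
$$\delta=d\,n^{-\beta/(2\beta+1)},\qquad p=rg_0\delta,\qquad h=(\delta/L)^{1/\beta},\qquad N=g_0^2\,nh\delta^2,\qquad t_j=\frac j{nh}.$$
Then $N$ does not depend on $n$. Following Huber (1968), define
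$$R_n(\hat m,f)=\sup_{m\in\mathcal M_\beta,\,(H_l)}\max\big[\Pr\{\hat m\ge m(x_i)+\delta\},\ \Pr\{\hat m\le m(x_i)-\delta\}\big],$$
and let $R(\hat m)=\sup_{f\in\mathcal F}\limsup_n R_n(\hat m,f)$. Thus $R$ is the worst asymptotic error probability of the confidence limits $\hat m\pm\delta$. Estimators may use $\beta,L,g_0,d$ and $r$, but not $f$.

### 2.1. An illustration

The uniform density on $[-1/g_0,1/g_0]$ belongs to $\mathcal F$. Its shifts by $\delta$ and $-\delta$ become identical when mass $g_0\delta$ is added at one end of each. Hence every estimator has $R\ge1/2$ when $r\ge1$, and we assume $0\le r<1$ from now on.

Without outliers, however, the uniform density is an easy case, since its endpoints are very informative. The natural hard case at $r=0$ is the logistic density, for which the Hodges–Lehmann estimator is efficient. The least favorable densities below connect these two cases.

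### 2.2. The minimax risk

Let $P$ be a polynomial of degree less than $\beta$ with $P(0)=1$. As in Sacks and Ylvisaker (1978), threshold it to obtain $D(t)=D_P(t)=(|P(t)|-t^\beta)_+$. Define
$$M(y)=\int D(t)\{yD(t)-r\}_+\,dt,\qquad y_1=r/\max D .$$
Let $y_0>y_1$ be the unique solution of
$$y_0-\frac12\int_{y_1}^{y_0}\sqrt{M(y)/M(y_0)}\,dy=1,\tag{2}$$
and put
$$I(D)=4(y_0-1)M(y_0),\qquad I_\beta(r)=\inf_P I(D_P).\tag{3}$$

**Theorem 1.** *For every even $\beta\ge2$ and $0\le r<1$, we have $I_\beta(r)>0$ and*
$$\min_{\hat m}R(\hat m)=\Phi\big(-\sqrt{NI_\beta(r)}\big),$$
*where $\Phi$ is the standard normal distribution function and the minimum is over all estimator sequences. The lower bound also holds for estimators that know $f$.*

The proof uses the following scores and densities. The function $w(y)=\sqrt{M(y)/M(y_0)}$ increases from 0 to 1 on $[y_1,y_0]$. For $0\le v\le1$, let $y(v)=w^{-1}(1-v)$ and
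$$\phi(v)=\int_{y(v)}^{y_0}\frac{dy}{w(y)},\qquad J(t,v)=D(t)\int_{y(v)}^{y_0}\frac{1\{yD(t)>r\}}{w(y)}\,dy .\tag{4}$$
Put $\ell(v)=y_0-\int_0^v\phi$ and $q(v)=\int_0^v 1/\ell$. In units where $g_0=1$, the density associated with $P$ is
$$f_P(u)=\tfrac12\,\ell\big(q^{-1}(|u|)\big)\quad\text{for }|u|<q(1),\qquad f_P(u)=0\quad\text{otherwise}.\tag{5}$$

**Remark 1.** For $r=0$ we get $y_0=3/2$ and $\phi(v)=3v$, so $f_P$ is logistic. For $r>0$, the density has bounded support and jumps by $y_1/2$ at each endpoint. In the lower bound, the outliers conceal these jumps.

### 2.3. Estimation methodology for second-order smoothness

Let $\beta=2$ and $P=1$. Then $D(t)=(1-t^2)_+$, $y_1=r$, and
$$M(y)=\tfrac4{15}(4y+r)(1-r/y)^{3/2},\qquad y>r.\tag{6}$$
The estimator is constructed in three steps.

First, fit a line $\tilde P$ to the observations $Y_{i+j}$ with $1<t_j\le3$ by random addition, that is, by (8) below with uniform weights. Put $e_j=Y_{i+j}-\tilde P(x_{i+j})$ for all $j$.

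Second, let $\hat G$ be the empirical distribution function of the $|e_j|$ with $1<t_j\le3$.

Third, define
$$S(a)=\sum_{|t_j|\le1}\operatorname{sign}(e_j-a)\,J\big(t_j,\hat G(|e_j-a|)\big),\qquad \hat m_*=\tilde P(x_i)+\sup\{a:S(a)>0\}.\tag{7}$$

**Theorem 2.** *For $\beta=2$ and $0\le r<1$, the infimum in (3) is attained at $P=1$, the density $f_1$ is least favorable, and $\hat m_*$ is minimax.*

**Remark 2.** Here $r\le\ell\le2-r$, so $f_1$ tends to the uniform density as $r\to1$. Moreover,
$$\partial_vJ(t,v)=\phi'(v)\,(1-t^2)\,1\{t^2<1-r/y(v)\}.$$
Each rank level $v$ thus uses a truncated Epanechnikov kernel. For $r>0$, its window shrinks to the target point as $v\to1$.

## 3. Comparison to the addition estimators

Let $K$ be an even probability density on $[-1,1]$, continuous on that interval, and put $K_j=K(j/k)$. The random addition fit minimizes
$$\sum_{-k\le j<l\le k}K_jK_l\,\big|Y_{i+j}+Y_{i+l}-Q(x_{i+j})-Q(x_{i+l})\big|\tag{8}$$
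over polynomials $Q$ of degree less than $\beta$. Write $\hat m_K$ for its value at $x_i$. For $\beta=2$ and uniform $K$, this is estimator (9) of WST. Kernel weights appear in their Section 6.

The symmetric addition estimator $\hat m_S$ uses only the pairs $(-j,j)$, equal weights, and even powers of $x-x_i$. For $\beta=2,4,6$, it is their estimator (4), (15), (16), respectively. Throughout, $k\sim\lambda nh$ for a fixed $\lambda>0$.

**Theorem 3.** *Let $\beta=2$ and $0\le r<1$. Put $\kappa_2=\int t^2K$ and*
$$I_A(r)=\tfrac{16}5(1-r)^{5/2},\qquad e_K=\frac{3}{5\sqrt{5\kappa_2}\int K^2}.$$
*Then*
$$\min_\lambda R(\hat m_K)=\Phi\big(-\sqrt{Ne_KI_A(r)}\big).$$
*The same formula holds for $\hat m_S$, with $e_K$ replaced by two thirds of its value for the uniform kernel.*

For given $\delta$ and $p$, the quantity $N$ is proportional to $n$. Hence $e_KI_A(r)/I_2(r)$ is the limiting ratio of sample sizes at which $\hat m_*$ and $\hat m_K$ have equal risk. We call it the minimax efficiency. The factor $e_K$ is the classical kernel efficiency, and the remaining factor is bounded as follows.

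**Theorem 4.** *For $0\le r<1$,*
$$\frac{15}{14}\sqrt{\frac57}<\frac{I_A(r)}{I_2(r)}\le1 .$$
*Equality on the right holds only at $r=0$. The ratio tends to the left-hand constant as $r\to1$.*

**Table 1.** Minimax efficiency for $\beta=2$, to four decimals.

| Estimator | Maximum ($r=0$) | Infimum ($r\to1$) |
|---|---|---|
| Symmetric addition | 0.6197 | 0.5611 |
| Random addition, uniform weights | 0.9295 | 0.8417 |
| Random addition, Epanechnikov weights | 1 | 0.9055 |
| Estimator (7) | 1 | 1 |

**Remark 3.** Under this criterion, no method saves as much as 16% of the sample over the random addition estimator of WST. With Epanechnikov weights, the possible saving is below 10%, and it is positive whenever $r>0$. These are worst-case statements over $\mathcal F$. At a particular density, a method adapted to that density may gain much more (Zhao and Xiao, 2014).

## 4. Bias-reduced estimators

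Let $K^{[\beta]}$ be the even polynomial of degree at most $\beta-2$ on $[-1,1]$ with $\int t^jK^{[\beta]}=1\{j=0\}$ for $0\le j<\beta$. For $\beta\ge4$ it takes negative values, so
$$r_\beta:=1\Big/\int|K^{[\beta]}|<1 .$$
For example, $K^{[4]}(t)=\frac38(3-5t^2)$ and $r_4=(3\sqrt{3/5}-1)^{-1}\approx0.755$.

**Theorem 5.** *If $\beta\ge4$ is even and $r_\beta\le r<1$, then $R(\hat m_S)\ge1/2$ for all $\lambda>0$ and $N>0$.*

By Theorem 1, the minimax risk in this range tends to zero as $N\to\infty$. The bias-reduced estimators of WST therefore have minimax efficiency zero there.

## 5. Conclusion and discussion

We have found the exact limit of guarantees expressed through $g(0)$ under contamination. Local linear random addition stays close to this limit for every $r<1$, whereas the bias-reduced estimators can be improved by an unbounded factor in sample size.

The limits are taken for each fixed $f$, as in WST, and are uniform in the regression function and the outliers. We have not treated exact constants for squared error, or breakdown under a fixed contamination fraction.

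## Appendix A. Lemmas

Multiplying the responses, $L$ and $\delta$ by $g_0$, we assume in all proofs that $g_0=1$. Let $F$ and $G$ be the distribution functions of $\epsilon$ and $|\epsilon|$. Write $M_0=M(y_0)$ and $I=I(D)$.

**Lemma 1.** *Equation (2) has a unique root, and $1<y_0\le2-y_1$. The function $J$ is bounded and continuous, $0\le J\le D\phi$, and:*

1. $\int_0^1J(t,v)\,dv=(y_0D(t)-r)_+$, $\ \int_0^1\phi=y_0-y_1$, $\ \int_0^1(1-v)\phi(v)\,dv=y_0-1$;
2. $\int D(t)J(t,v)\,dt=2M_0v$;
3. $\iint J^2\,dv\,dt=I$;
4. $r\int J(t,1)\,dt=2M_0-I$;
5. $I\ge3\int(D-r)_+^2$, *with strict inequality if $r>0$.*

**Proof.** On $(y_1,\infty)$, the derivative $M'(y)=\int D^2\,1\{yD>r\}\,dt$ is positive and continuous. The left side of (2) tends to $y_1<1$ as $y_0\downarrow y_1$ and has derivative at least $1/2$. This gives the root and the bound $y_0\le 2-y_1$. By (2),
$$\int_{y_1}^{y_0}w=2(y_0-1)>0,\qquad I=2M_0\int_{y_1}^{y_0}w .$$
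Near a point where it is maximal, $D$ is a polynomial. Hence $M(y)\ge c(y-y_1)^{3/2}$ near $y_1$, and $1/w$ is integrable. The stated properties of $J$ follow, and $\phi$ is absolutely continuous.

The set $\{v:y(v)<y\}$ equals $\{v:1-v<w(y)\}$. Fubini's theorem therefore gives part 1. Part 2 follows from $M'/w=2M_0w'$.

For part 3, write $J^2$ as a double integral, and integrate first in $v$ and then in $t$:
$$\iint J^2=\iint\frac{w(y\wedge y')M'(y\wedge y')}{w(y)w(y')}\,dy\,dy'=2\int\frac Mw=I .$$

For part 4, use $r\int D\,1\{yD>r\}\,dt=yM'-M$ to obtain
$$r\int J(t,1)\,dt=2M_0\int yw'-M_0\int w=2M_0y_0-3M_0\int w=2M_0-I .$$

Finally, part 1 and $J\le D\phi$ give
$$\int_0^1vJ\,dv\ge(y_0D-r)-D(y_0-1)=D-r .$$
By the Cauchy–Schwarz inequality, $\int_0^1J^2dv\ge3(D-r)_+^2$. If $r>0$, this is strict on $\{r/y_0<D<r\}$, which has positive measure. □

**Lemma 2.** *For $f\in\mathcal F$, let $q_v=G^{-1}(v)$ and $A(t)=\int_0^12f(q_v)\,J(t,dv)$. Then*
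$$\int DA-r\int J(t,1)\,dt\ge I.\tag{A.1}$$
*For any distribution function $\hat G$ on $[0,\infty)$ with quantiles $\hat q_v$,*
$$\mathrm E\big[\operatorname{sign}(\epsilon+s)J\big(t,\hat G(|\epsilon+s|)\big)\big]=\int_0^1\{F(\hat q_v+s)-F(\hat q_v-s)\}\,J(t,dv).\tag{A.2}$$
*As $s\to0$ and $\|\hat G-G\|_\infty\to0$, this equals $sA(t)+o(s)$, uniformly in $t$.*

**Proof.** Since $\int_0^12f(q_v)\,dv=g_f\ge1$, parts 2 and 4 of Lemma 1 give (A.1). For (A.2), write $J(t,\hat G(|u|))=\int1\{|u|\ge\hat q_v\}J(t,dv)$ and use symmetry.

For almost every $v$, the density $f$ is positive and continuous at $q_v$. Then $\hat q_v\to q_v$, and the integrand divided by $s$ tends boundedly to $2f(q_v)$. Since $J(t,dv)\le(\max D)\phi'(v)\,dv$, dominated convergence applies uniformly in $t$. □

**Lemma 3.** *Fix $f\in\mathcal F$, and take any sequences with $\delta\to0$, $\liminf k\delta^2>0$ and $p=O(\delta)$. Suppose that $m(x_{i+j})=\delta\rho_j$ for $|j|\le k$, with $\rho_j$ uniformly bounded. Put*
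$$b_j=\rho_j+\frac p{\delta g_f}\int(2F-1)\,dH_{i+j}.$$
*Then the polynomial fitted in (8) is $O_P(\delta)$ uniformly on $|x-x_i|\le Ck/n$, for each fixed $C$. Moreover,*
$$\frac{\hat m_K}\delta=\frac1k\sum_{|j|\le k}K_jb_j+\frac1{g_fk\delta}\sum_{|j|\le k}K_j\{2F(\epsilon_{i+j})-1\}+o_P(1)\qquad(\beta=2),$$
$$\frac{\hat m_S}\delta=\frac1k\sum_{|j|\le k}K^{[\beta]}(j/k)\,b_j+\frac1{g_fk\delta}\sum_{j=1}^kK^{[\beta]}(j/k)\operatorname{sign}(\epsilon_{i-j}+\epsilon_{i+j})+o_P(1).$$

**Proof.** Both fits minimize $\sum_e\omega_e|W_e-\delta z_e^T\theta|$, summed over pairs $e=(j,l)$. Here $W_e=(Y_{i+j}+Y_{i+l})/2$, and $z_e$ averages the relevant powers of $j/k$ and $l/k$. The weights are $\omega_e=2K_jK_l/k^2$ and $\omega_e=1/k$, respectively. The matrix $\sum\omega_ez_ez_e^T$ has a positive definite limit $\Sigma$.

The pairs containing a given index have total weight $O(1/k)$. So if $X_e$ depends only on the two indices in $e$, then
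$$\operatorname{Var}\sum\omega_eX_e\le Ck^{-1}\max_e \mathrm EX_e^2.\tag{A.3}$$

The average of two errors has a bounded continuous density with value $g_f$ at zero. If exactly one member of a pair is an outlier, $W_e$ still has a bounded density. Two outliers occur with probability $p^2$. It follows that
$$\mathrm E\operatorname{sign}(W_e)=g_f\delta(b_j+b_l)+o(\delta).$$
For $a=O(\delta)$, the remainder $X_e=|W_e-a|-|W_e|+a\operatorname{sign}(W_e)$ lies between 0 and $2|a|1\{|W_e|\le|a|\}$. It has mean $g_fa^2+o(\delta^2)$ and second moment $O(\delta^3)$.

By (A.3), the objective minus its value at zero, divided by $\delta^2$, is
$$g_f\theta^T\Sigma\theta-\theta^TT_n+o_P(1),\qquad T_n=\delta^{-1}\sum\omega_e\operatorname{sign}(W_e)z_e=O_P(1).$$
For convex objectives, such a pointwise quadratic expansion implies $\hat\theta=(2g_f\Sigma)^{-1}T_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary).

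The signs of $W_e$ and $\epsilon_{i+j}+\epsilon_{i+l}$ differ with probability $O(\delta)$. By (A.3), the latter may replace the former in $T_n-\mathrm ET_n$.

For symmetric addition, the first coordinate of $\Sigma^{-1}z_e$ is $2K^{[\beta]}(j/k)$, which gives the second expansion. For random addition with $\beta=2$, that coordinate is 1. Hoeffding's decomposition replaces the sign by $\{2F(\epsilon_{i+j})-1\}+\{2F(\epsilon_{i+l})-1\}$, leaving a remainder in $T_n$ of variance $O(k^{-2}\delta^{-2})$. This gives the first expansion. □

Both fits are equivariant under adding polynomials of degree less than $\beta$. Lemma 3 therefore applies after the polynomial part of $m$ is subtracted.

## Appendix B. Proof of Theorem 1

The function $P\mapsto\int(|P|-t^\beta-r)_+^2dt$ is continuous and positive on $\{P(0)=1\}$, and it tends to infinity with the coefficients of $P$. Part 5 of Lemma 1 thus gives $I_\beta(r)>0$.

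### Lower bound

Fix $P$ and let $f=f_P$. Then $G=q^{-1}$ on $[0,q(1))$, and $g_f=\int_0^1\ell=1$ by Lemma 1. Hence $f\in\mathcal F$. On $(0,q(1))$ we have $f'=-\phi(G)f$, and for $r>0$ the density drops by $y_1/2$ at $q(1)$.

Put $\psi(t,u)=\operatorname{sign}(u)J(t,G(|u|))$. Fix $j$ with $D=D(t_j)>0$, and write $\Delta=\delta D$ and $\psi=\psi(t_j,\cdot)$. With $f'$ denoting the distributional derivative, consider the odd signed measure
$$\nu=-Df'-\psi f=\nu^+-\nu^- .$$
It is nonnegative on $(0,\infty)$. By part 1 of Lemma 1, its total variation is
$$c=Dy_0-(y_0D-r)_+\le r .$$
For $-1\le\theta\le1$, define
$$\pi_\theta=(1-p)\Big\{f(\cdot-\theta\Delta)+\delta\int_\theta^1\nu^+(\cdot-s\Delta)\,ds+\delta\int_{-1}^\theta\nu^-(\cdot-s\Delta)\,ds\Big\}+\{p-(1-p)\delta c\}f .$$
The two integral terms are absolutely continuous and have total mass $\delta c\le p$. Thus $\pi_\theta$ is a probability density and an admissible contamination of $f(\cdot-\theta\Delta)$. By construction,
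$$\partial_\theta\pi_\theta=(1-p)\delta\,(\psi f)(\cdot-\theta\Delta),\qquad \pi_\theta\ge(1-p)f(\cdot-\theta\Delta).$$
Hence $|\partial_\theta\pi_\theta|\le C\delta\pi_\theta$ and $|\partial_\theta\sqrt{\pi_\theta}|\le\frac\delta2(|\psi|\sqrt f)(\cdot-\theta\Delta)$. Integrating in $\theta$, we find that $\pi_1$ and $\pi_{-1}$ are equivalent, and
$$|\log(\pi_1/\pi_{-1})|\le 2C\delta,\qquad \eta_j:=\|\sqrt{\pi_1}-\sqrt{\pi_{-1}}\|_2^2\le\delta^2\int_0^1J(t_j,v)^2dv.\tag{B.1}$$

Now take $m_\pm(x)=\pm\delta\operatorname{sign}\{P(t)\}D(t)$ with $t=(x-x_i)/h$. These functions differ from $\pm\delta P(t)$ by at most $\delta t^\beta$, so they belong to $\mathcal M_\beta$. Also $m_\pm(x_i)=\pm\delta$. Under $m_\pm$, give $Y_{i+j}$ the density $\pi_\theta$ with $\theta=\pm\operatorname{sign}P(t_j)$. Where $D(t_j)=0$, use $f$ under both hypotheses.

By (B.1) and Lemma 1, $\limsup\sum\eta_j\le NI$. Pass to a subsequence along which $\sum\eta_j\to V$. The $j$th log likelihood ratio is $O(\delta)$. Taylor expansion shows that under $m_\pm$ it has mean $\pm2\eta_j\{1+O(\delta)\}$ and variance $4\eta_j\{1+O(\delta)\}$.

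The total log likelihood ratio is therefore asymptotically normal with mean $\pm2V$ and variance $4V$. By the Neyman–Pearson lemma, the smallest sum of testing errors tends to $2\Phi(-\sqrt V)$. Testing by the sign of $\hat m$ yields
$$\liminf_n R_n(\hat m,f_P)\ge\Phi\big(-\sqrt{NI(D_P)}\big).$$
Taking the supremum over $P$ proves the lower bound.

### Upper bound

We combine convex duality, as in Donoho (1994), with one-step estimation based on an independent pilot, as in Bickel (1982).

Let $\Psi$ be the vector space of smooth functions $\psi(t,u)$, odd in $u$, for which $\partial_u\psi$ has compact support. For $f\in\mathcal F$, define
$$A_\psi(t)=\int\partial_u\psi\,dF,\qquad V_\psi=\iint\psi^2dF\,dt,\qquad B_\psi=\int\Big\{t^\beta|A_\psi(t)|+r\sup_u|\psi(t,u)|\Big\}dt .$$

*Step 1.* For every $P$ with $P(0)=1$,
$$\sup_{\psi\in\Psi}\Big\{2\int PA_\psi-2B_\psi-V_\psi\Big\}\ge I(D_P).\tag{B.2}$$
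To see this, start from
$$\operatorname{sign}\{P(t)\}\operatorname{sign}(u)\,J\big(t,G(|u|\wedge U)\big),$$
and convolve it in each variable with an even, smooth, compactly supported density. Let the smoothing width tend to zero, and then let $U\to\infty$.

Then $V_\psi\to I$ and $\int\sup_u|\psi|\,dt\le\int J(t,1)\,dt$. Formula (A.2), applied to the smoothed error density, and dominated convergence give $A_\psi\to\operatorname{sign}(P)A$ in $L^1$. The supports stay in a fixed compact set. Since $A$ vanishes where $D=0$, (A.1) implies (B.2).

*Step 2.* The functional $\Gamma(\psi)=2\int A_\psi-2B_\psi-V_\psi$ is concave. The linear map $T\psi=(\int t^jA_\psi)_{1\le j<\beta}$ is onto, as one sees from functions $a(t)\chi(u)$ with $\int\chi'dF>0$. Hence $\gamma(z)=\sup\{\Gamma(\psi):T\psi=z\}$ is concave and never equals $-\infty$.

If $\gamma(0)$ is finite, then $\gamma$ is finite everywhere and has a supergradient at zero. This means that $\gamma(0)$ equals the left side of (B.2) for some $P$. In either case, $\gamma(0)\ge I_\beta(r)$.

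Fix $0<I'<I_\beta(r)$, and choose $\psi$ with $T\psi=0$ and $\Gamma(\psi)>I'$. Then
$$\int A_\psi-B_\psi>(I'+V_\psi)/2\ge\sqrt{I'V_\psi}.$$
After multiplying $\psi$ by a positive constant, we have
$$\int t^jA_\psi=1\{j=0\}\quad(0\le j<\beta),\qquad 1-B_\psi>\sqrt{I'V_\psi}.\tag{B.3}$$

*Step 3.* Let $c_n=\log n$. Let $\Psi_n$ consist of the $\psi\in\Psi$ with $\partial_u\psi$ supported in $[-c_n,c_n]^2$ and all partial derivatives of orders $0,1,2$ bounded by $c_n$.

Fit $\tilde P$ by (8), with uniform weights, to the block $c_n<t_j\le3c_n$. Let $\hat F$ be the empirical law of the residuals in that block. Lemma 3, applied at the center of the block with $\delta c_n^\beta$ in place of $\delta$, gives
$$m(x_{i+j})-\tilde P(x_{i+j})=\delta\{Q(t_j)+\rho_j\},\qquad|\rho_j|\le t_j^\beta,\tag{B.4}$$
where the polynomial $Q$ has coefficients $O_P(c_n^\beta)$. This and the following statements hold along arbitrary sequences of $m$ and $(H_l)$.

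Since $f$ is bounded, $\|\hat F-F\|_\infty=O_P(\delta c_n^\beta)$. Define $\hat A_\psi,\hat B_\psi,\hat V_\psi$ using $\hat F$. By integration by parts, their errors are $O_P(\delta c_n^C)$, uniformly over $\Psi_n$.

Call $\psi\in\Psi_n$ feasible if $\hat A_\psi$ satisfies the moment conditions in (B.3) to within $n^{-1/4}$. Choose a feasible $\hat\psi$ that maximizes
$$\hat Z(\psi)=(1-\hat B_\psi)\big/\sqrt{\hat V_\psi+1/c_n}$$
to within $1/c_n$, or take $\hat\psi=0$ if none exists. Define
$$\hat m=\tilde P(x_i)+\frac1{nh}\sum_{|t_j|\le c_n}\hat\psi\big(t_j,Y_{i+j}-\tilde P(x_{i+j})\big).$$
This estimator uses neither $f$ nor $I'$. Since $\delta=O(n^{-2/5})$, the function in (B.3) is feasible and $\hat Z(\hat\psi)\ge\sqrt{I'}$ with probability tending to one.

Condition on the pilot block. By (B.4), Taylor expansion and the oddness of $\hat\psi$, the mean of $\{\hat m-m(x_i)\}/\delta$ has absolute value at most
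$$\Big|\int QA_{\hat\psi}-Q(0)\Big|+B_{\hat\psi}+O_P(n^{-1/5})=\hat B_{\hat\psi}+O_P(n^{-1/5}).$$
Its variance is $\hat V_{\hat\psi}/N+O_P(n^{-1/5})$, and its independent summands are $O(c_n\delta)$.

Use the Berry–Esseen inequality if this variance exceeds $n^{-1/5}$. Otherwise use Chebyshev's inequality, noting that $1-\hat B_{\hat\psi}\ge\sqrt{I'/c_n}$. Each error probability is then at most $\Phi(-\sqrt{NI'})+o(1)$. Letting $I'\uparrow I_\beta(r)$ completes the proof. □

## Appendix C. Proof of Theorem 2

Fix $f\in\mathcal F$ and arbitrary sequences of $m$ and $(H_l)$. By Lemma 3, (B.4) holds with $Q(t)=Q(0)+\xi t$ and coefficients $O_P(1)$. It follows that $\|\hat G-G\|_\infty\to0$ in probability.

The pilot block is independent of the observations entering $S$. We may therefore condition on it, and treat $\xi$ as bounded and $\hat G$ as converging uniformly.

Put $a=\delta\{Q(0)-1+1/n\}$. The event $\hat m_*\le m(x_i)-\delta$ implies $S(a)\le0$. For an uncontaminated observation, $e_j-a=\epsilon_{i+j}+\delta s_j$, where $s_j$ is bounded and
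$$s_j\ge D(t_j)+\xi t_j-1/n .$$
The function $A$ is nonnegative and even, so the term in $\xi$ cancels. An outlier contributes at least $-J(t_j,1)$. Lemma 2 now gives
$$\mathrm E\,S(a)\ge nh\delta\Big\{\int DA-r\int J(t,1)\,dt+o(1)\Big\}\ge nh\delta\{I+o(1)\}.$$
Since $G(|\epsilon|)$ is uniform and $J$ is continuous, part 3 of Lemma 1 gives $\operatorname{Var}S(a)=nh\{I+o(1)\}$. The summands are bounded and independent, so
$$\limsup_n\Pr\{S(a)\le0\}\le\Phi(-\sqrt{NI}).$$

Overshooting implies $S(\delta\{Q(0)+1-1/n\})>0$, because $S$ is nonincreasing. This event is bounded in the same way. Hence $R(\hat m_*)\le\Phi(-\sqrt{NI(D_1)})$. Comparison with the lower bound of Appendix B gives $I_2(r)=I(D_1)$ and proves the theorem. □

## Appendix D. Proofs of Theorems 3 and 5

In Lemma 3, $|b_j|\le t_j^\beta+r/g_f$. For $\beta=2$, this bound is attained asymptotically by $m(x)=L(x-x_i)^2$ with outliers tending to $+\infty$.

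The random term of $\hat m_K/\delta$ is asymptotically normal with variance $\int K^2/(3g_f^2\lambda N)$. Therefore
$$\lim_nR_n(\hat m_K,f)=\Phi\left(-\sqrt{\frac{3\lambda N}{\int K^2}}\,\big\{g_f(1-\lambda^2\kappa_2)-r\big\}\right).$$
If $\lambda^2\kappa_2\ge1-r$, the worst-case risk is at least $1/2$. Otherwise the worst case is $g_f=1$, and the best choice is $\lambda^2\kappa_2=(1-r)/5$. Substitution gives the formula of Theorem 3.

For $\hat m_S$, the bias is that of the uniform kernel. The variance is $1/(4g_f^2\lambda N)$, which is $3/2$ times as large. This proves Theorem 3.

For Theorem 5, take $m=0$ and $g_f=1$, and let $H_{i+j}$ be the point mass at $n\operatorname{sign}K^{[\beta]}(j/k)$. By Lemma 3, $\hat m_S/\delta$ converges to a nondegenerate normal law with mean $r/r_\beta\ge1$. □

## Appendix E. Proof of Theorem 4

For $D=(1-t^2)_+$, we have $3\int(D-r)_+^2=I_A(r)$. Theorem 2 and part 5 of Lemma 1 give $I_2(r)\ge I_A(r)$, strictly for $r>0$. At $r=0$, $y_0=3/2$ and $I_2(0)=16/5=I_A(0)$.

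For the other bound, put $s=\frac75(1-r)$ and $\tilde w(y)=\{(y-r)/s\}^{3/4}$. Then $\int_r^{r+s}(1-\tilde w/2)=1-r$. Extend $w=\sqrt{M/M_0}$ to all $y>r$. Since $2M/\tilde w+2M_0\tilde w\ge4M_0w$,
$$\int_r^{r+s}\frac{2M}{\tilde w}\ \ge\ 4M_0\Big\{\int_r^{r+s}(w-1)+1-r\Big\}\ \ge\ 4M_0\Big\{\int_r^{y_0}(w-1)+1-r\Big\}=I_2(r).$$
The second inequality holds because $w-1$ changes sign from negative to positive at $y_0$.

For $u>0$, the arithmetic–geometric mean inequality gives $(r+u)^3>(r+\frac45u)^2(r+\frac75u)$. By (6),
$$M(r+u)=\frac43u^{3/2}\,\frac{r+\frac45u}{(r+u)^{3/2}}<\frac43u^{3/2}\Big(r+\frac75u\Big)^{-1/2}.$$
Substitute $u=s\tau$ and use the convexity of $x^{-1/2}$:
$$\begin{aligned}
I_2(r)&<\frac83s^{5/2}\int_0^1\tau^{3/4}\Big\{r+(1-r)\frac{49}{25}\tau\Big\}^{-1/2}d\tau\\
&\le\frac83s^{5/2}\Big\{\frac47r+\frac57\cdot\frac45(1-r)\Big\}=\frac{32}{21}s^{5/2}.
\end{aligned}$$
Hence
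$$\frac{I_A(r)}{I_2(r)}>\frac{21}{10}\Big(\frac57\Big)^{5/2}=\frac{15}{14}\sqrt{\frac57}.$$

Finally, let $r\to1$. Since $y_0\le2-r$, formula (6) gives $M(y)=\frac43(y-r)^{3/2}\{1+o(1)\}$ uniformly on $(r,y_0]$. Equation (2) then yields $y_0-1\sim\frac27(y_0-r)$, so $y_0-r\sim s$. By (3), $I_2(r)\sim\frac{32}{21}s^{5/2}$, which proves sharpness. □
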